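# Cooperativity determines the complexity of stationary sampling in birth-death networks of activating genes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The Dominated Coupling From The Past algorithm of Hemberg and Barahona (DCFTP-SSA) draws exact samples from the stationary distribution of a stochastic gene network, but comes with no bound on its cost. It is slow on multistable networks, which raises the question of whether another method could do better.

**Results:** We consider birth-death networks with linear degradation, in which each production rate is a positive basal term plus a sum of rescaled copies of one bounded monotone rate law $g$. For increasing $g$ we prove a complete dichotomy. If $g(x)/x$ is non-increasing, the DCFTP-SSA processes $O(RF\log^2(2RF))$ events on average, for every wiring and all activation thresholds. Here $F$ is the largest fold change and $R$ is the maximal total production during the longest mean lifetime. For every other increasing $g$, even approximate stationary sampling is PSPACE-hard. This holds with $R$ polynomial and with bounded fold changes, mean copy numbers and in-degrees. For Monod activation the transition is at Hill coefficient one. Hill repression is PSPACE-hard at every positive Hill coefficient, including those for which the rate equations always converge to a unique steady state.

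**Conclusion:** In this class of activating networks, either the DCFTP-SSA is near-linear in $RF$ or no sampler is polynomial, unless PSPACE = BPP. Preservation of a partial order does not make a non-equilibrium steady state tractable.

## Background

Stochastic models of gene regulation are compared with single-cell data largely through their stationary distribution $\pi$. This distribution is seldom available in closed form. It is usually sampled by running Gillespie's Stochastic Simulation Algorithm (SSA) [1] until the initial condition appears to have been forgotten.

Building on Coupling From The Past [2,3], Hemberg and Barahona replaced this judgement by a guarantee [4,5]. Their DCFTP-SSA follows an upper and a lower path, and returns an exact sample when the two meet. They proved that it terminates, and observed short coalescence times for a unimodal example and very long ones for a pair of cooperatively activating genes. Two questions follow. For which networks does the algorithm scale? And where it does not, could a rare-event method such as forward flux sampling [6] succeed in general?

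Later work has extended perfect sampling to other reactions [7] and produced certified bounds on $\pi$ [8]. For finite chains, a known mixing time can be converted into a perfect sampler [9]. Bounds on the mixing time, however, typically need a weak-interaction condition of Lipschitz type, as in the theory of nonlinear Hawkes processes [10]. Gaillard and Herbach recently removed this condition for related bursting models [11]. Outside the weak regime, their convergence rate is exponentially small in the total regulated production per lifetime. Concave activation is known to give global convergence of the rate equations at any interaction strength [12], but that theory does not control molecular noise.

On the side of lower bounds, general stochastic reaction networks can compute [13], and estimating the convergence time of a general Markov chain can be PSPACE-complete [14]. Deterministic monotone networks can also have PSPACE-complete behaviour from a prescribed initial state [15]. The standard device in the monotone setting is to store each bit together with its complement. This is not available for a random bit in a stationary activating network, where all increasing observables are non-negatively correlated [16]. The equilibrium theory even suggests tractability. The ferromagnetic Ising partition function can be approximated in polynomial time for consistent fields [17]. With arbitrary fields the problem is #BIS-equivalent [18], and an NP oracle suffices for sampling [19].

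This paper answers both questions, in the worst case, for networks built additively from a bounded activating rate law. Theorem 7 bounds the coalescence time for every non-cooperative law, with no weak-interaction condition and at all copy numbers. Theorem 14, the main result, shows that every cooperative law makes the stationary distribution PSPACE-hard to sample. Its proof evaluates alternating quantifiers with a hierarchy of noise-driven switches, without negation and without an initial condition. The same proof covers sufficiently strong repression, and ferromagnets with non-reciprocal couplings and unequal update rates.

## Preliminaries and definitions

### Networks and rate laws

**Definition 1 (Birth-death network)** *A network of $n$ genes is a Markov process on $\mathbb N^n$ in which $x_i$ increases by one at rate $\lambda_i(\mathbf x)$ and decreases by one at rate $d_ix_i$, where $d_i>0$ and $0<b_i\le\lambda_i\le\Lambda_i<\infty$. We write*

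$$d=\min_i d_i,\qquad R=\max\Big\{1,\ \frac1d\sum_i\Lambda_i\Big\},\qquad F=\max_i\frac{\Lambda_i}{b_i}.$$

Thus $R$ measures the number of events needed to simulate one mean lifetime of the most stable species, and $F$ bounds the fold change.

**Definition 2 (Rate law)** *A rate law is a monotone function $g:[0,\infty)\to[0,1]$. It is an activation if non-decreasing and a repression if non-increasing. An activation is non-cooperative if $g(x)/x$ is non-increasing on $(0,\infty)$, and cooperative otherwise. A $g$-network has propensities*

$$\lambda_i(\mathbf x)=b_i+\sum_r k_{ir}\,g\big(x_{j(i,r)}/\theta_{ir}\big),\qquad \Lambda_i=b_i+\sum_r k_{ir}, \tag{1}$$

*with positive parameters and arbitrary regulators $j(i,r)$.*

The word "cooperative" has its biochemical meaning throughout. The two laws highlighted in [5] are

$$\text{Monod activation: } g(x)=\frac{x^\alpha}{1+x^\alpha},\qquad \text{Hill repression: } g(x)=\frac1{1+x^\alpha}, \tag{2}$$

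where $\alpha>0$ is the Hill coefficient. Monod activation is non-cooperative exactly when $\alpha\le1$.

In statements about complexity, $g$ is fixed and the parameters are rational. *Polynomial* means polynomial in $R$, $F$ and the length of the description of the network.

### Dominated Coupling From The Past (DCFTP-SSA)

We use a form of the algorithm that keeps track of individual molecules. Give each gene $i$ an independent Poisson process of *points* on $\mathbb R$, with rate $\Lambda_i$. A point $p$ has a birth time $t_p$, a mark $u_p$ uniform on $[0,\Lambda_i]$, and an exponential lifetime of rate $d_i$. The living points form the dominating process $\mathbf D$, which consists of independent, reversible immigration-death processes.

A path $\mathbf X$ counts the living points that it has *accepted*, according to the rule

$$\text{a point } p \text{ of gene } i \text{ is accepted}\iff u_p\le\lambda_i(\mathbf X(t_p-)). \tag{3}$$

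Almost surely $\mathbf D$ is empty at arbitrarily early times, and applying (3) from such times defines one path on all of $\mathbb R$. From now on $\mathbf X$ denotes this path. It is a stationary version of the network, so $\mathbf X(0)\sim\pi$.

**Algorithm 3 (DCFTP-SSA [5])** *Given a network with non-decreasing propensities:*

```
T ← 1/d
loop
  extend the stored points to all those alive at some time in [−T, 0]
  let U accept, and L reject, every point born by time −T
  evolve U and L on (−T, 0], each by rule (3)
  if U(0) = L(0) then return L(0)
  T ← 2T
end loop
```

By induction over the births, the sets accepted by $\mathbf L$, $\mathbf X$ and $\mathbf U$ are nested in that order. The output is therefore $\mathbf X(0)$. The path $\mathbf L$ is an ordinary SSA run of length $T$ from the empty state, so $P(\mathbf U(0)\ne\mathbf L(0))$ also bounds the total variation error of that run.

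## Proof of fast coalescence for non-cooperative activation

### Assumption on the propensities

A single extra molecule may cause many extra births, so discrepancies need not contract forwards in time. We follow them backwards, assigning each birth to a parent as in the cluster representation of linear Hawkes processes [20]. The condition that allows this is a strict form of fractional subadditivity [21].

**Definition 4 (Slack)** *Non-decreasing propensities have slack $\varepsilon\in(0,1]$ if for every $i$ and $\mathbf x$ there are weights $w_j\ge0$ such that*

$$\sum_j w_jx_j\le(1-\varepsilon)\lambda_i(\mathbf x),\qquad \lambda_i(\mathbf x)-\lambda_i(\mathbf y)\le\sum_j w_j(x_j-y_j)\quad\text{for all }\mathbf y\le\mathbf x. \tag{4}$$

**Lemma 5 (Non-cooperative laws)** *If $g$ is a non-cooperative activation, every $g$-network has slack $1/F$.*

**Proof** If $x>0$ and $0\le y\le x$, then $g(y/\theta)\ge(y/x)\,g(x/\theta)$. Let $w_j$ be the sum of $k_{ir}g(x_j/\theta_{ir})/x_j$ over the terms of (1) regulated by $j$, with $w_j=0$ if $x_j=0$. The second inequality of (4) follows. The first holds because $\sum_jw_jx_j\le\lambda_i(\mathbf x)-b_i$ and $b_i\ge\lambda_i(\mathbf x)/F$. □

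### Coalescence time

Fix $T$. Let $\mathcal U$ be the $\sigma$-field generated by the genes, birth times and lifetimes of all points, together with the set accepted by $\mathbf U$ up to time 0. For a point $p$ in that set, put

$$\rho_p=P(\mathbf L\text{ rejects }p\mid\mathcal U).$$

**Lemma 6 (Ancestral inequality)** *Suppose the network has slack $\varepsilon$, and let $p$ be accepted by $\mathbf U$, with $t_p>-T$. Then $\rho_p\le(1-\varepsilon)\max_{p'}\rho_{p'}$, where $p'$ ranges over the points counted in $\mathbf U(t_p-)$ and an empty maximum is zero.*

**Proof** Given the genes, birth times and lifetimes, the accepted set determines the path $\mathbf U$, and hence all its thresholds in (3). The event that $\mathbf U$ accepts a specified set therefore confines each mark to a fixed interval. Conditionally on $\mathcal U$, the marks remain independent, and $u_p$ is uniform on $[0,\lambda_i(\mathbf x)]$, where $i$ is the gene of $p$ and $\mathbf x=\mathbf U(t_p-)$.

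The state $\mathbf L(t_p-)$ involves only earlier marks. Taking the weights of (4) at $\mathbf x$, and writing $j(p')$ for the gene of $p'$, we obtain

$$\rho_p=\frac{E\big[\lambda_i(\mathbf x)-\lambda_i(\mathbf L(t_p-))\mid\mathcal U\big]}{\lambda_i(\mathbf x)}\le\sum_{p'}\frac{w_{j(p')}}{\lambda_i(\mathbf x)}\,\rho_{p'}.$$

The coefficients sum to at most $1-\varepsilon$. □

**Theorem 7 (Fast coalescence)** *For a network with slack $\varepsilon$ and paths started at time $-T$,*

$$P(\mathbf U(0)\ne\mathbf L(0))\le\frac{4R}{\varepsilon}\exp\Big(-\tfrac12\sqrt{\varepsilon dT}\Big). \tag{5}$$

*Algorithm 3 processes $O\big(R\varepsilon^{-1}\log^2(2R/\varepsilon)\big)$ births and deaths in expectation, with an absolute implied constant.*

**Proof** Put $t_p^*=\max(t_p,-T)$ and fix $\ell>0$. Consider the event that every point alive during $[-T,0]$ dies by time $t_p^*+\ell$. It belongs to $\mathcal U$. On average there are at most $R(1+dT)$ such points, so by memorylessness the event fails with probability at most $R(1+dT)e^{-d\ell}$.

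On this event, each $p'$ in Lemma 6 satisfies $t_{p'}^*\ge t_p-\ell$. Induction over the births gives

$$\rho_p\le\exp\big(-\varepsilon(t_p^*+T)/\ell\big).$$

The points alive at time 0 have $t_p^*\ge-\ell$, and their expected number is at most $R$. Hence

$$P(\mathbf U(0)\ne\mathbf L(0))\le R\,e^{1-\varepsilon T/\ell}+R(1+dT)e^{-d\ell}.$$

Choose $\ell=y/d$, where $y=\sqrt{\varepsilon dT}$. The right side is then at most $(R/\varepsilon)(4+y^2)e^{-y}$, and $4+y^2\le4e^{y/2}$ gives (5).

Pass $k$ of the algorithm has $T=2^k/d$ and handles a Poisson number of points with mean at most $R(1+2^k)$. Put $y_k=\sqrt{\varepsilon2^{k-1}}$ and $y_*=4\log(4R/\varepsilon)$. The passes with $y_k\le y_*$ contribute $O(Ry_*^2/\varepsilon)$ in total. By (5), any later pass is reached with probability at most $e^{-y_k/4}$. By the Cauchy–Schwarz inequality it contributes $O(R\varepsilon^{-1}y_k^2e^{-y_k/8})$, and these terms sum to $O(R/\varepsilon)$. □

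## Proof of hardness for cooperative activation and for repression

We reduce from the evaluation of quantified Boolean formulas, which is PSPACE-complete [22]. We first build AND and OR gates that work for an exponentially long time, following the multiplexing idea of von Neumann [23] and its expander version [24]. We then connect them so that the stationary path evaluates the formula.

### Assumptions on the rate law

Throughout this section $g$ is one of the following:

(a) a cooperative activation;

(b) a repression for which $xg(x)$ fails to be non-decreasing;

(c) a repression with $g(0)>(1+e^2)\,g(\infty)$.

Constants may depend on $g$. For a threshold $\theta$, define the mean response

$$G(m)=E\,g(Z/\theta),\qquad Z\sim\text{Poisson}(m).$$

Since $G'(m)=E[g((Z+1)/\theta)-g(Z/\theta)]$, the function $G$ is smooth and 1-Lipschitz. Unless it is constant, it is strictly monotone in the same direction as $g$.

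**Lemma 8 (Amplification)** *There are a rational $\theta>0$ and an $m_0>0$ with $m_0|G'(m_0)|>G(m_0)$.*

**Proof** In case (a), choose $0<x'<x<y<y'$ with $g(x)/x'<g(y)/y'$. As $\theta\to\infty$, the law of large numbers gives $\limsup G(\theta x')\le g(x)$ and $\liminf G(\theta y')\ge g(y)$. For large $\theta$, the function $G(m)/m$ therefore has positive derivative somewhere.

In case (b), choose the four points with $x'g(x)>y'g(y)$. The same argument shows that $mG(m)$ has negative derivative somewhere.

In case (c), let $\theta\to0$. Then $mG(m)$ tends pointwise to $m[g(\infty)+(g(0)-g(\infty))e^{-m}]$, whose derivative at $m=2$ is negative. For small $\theta$, it follows that $mG(m)$ is not non-decreasing, and so has negative derivative somewhere. □

We fix this $\theta$.

### Reliable gates

We use the following standard fact [25]. For every $\omega>0$ there is a degree $\Delta$ such that, for every perfect square $M$, one can construct in polynomial time a $\Delta$-regular multigraph on $M$ vertices whose normalized adjacency matrix $A$ has norm at most $\omega$ on the vectors of mean zero. For $\mathbf v\in[0,2]^M$ with average $\langle\mathbf v\rangle$, this gives

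$$\frac1M\sum_a\big((A\mathbf v)_a-\langle\mathbf v\rangle\big)^2\le\omega^2. \tag{6}$$

A *bundle* is a set of $M$ genes with degradation rate 1. Divide time into closed *cells* of length $1/K$, where $K$ is an integer. In a given cell, let $\underline v_a$ and $\overline v_a$ be the minimum and maximum of $g(X_a(t)/\theta)$. The *signal* of the bundle in that cell is the interval $[\langle\underline{\mathbf v}\rangle,\langle\overline{\mathbf v}\rangle]$.

A bundle is *driven with constants $(\beta,\kappa)$* by one or two other bundles if

$$\lambda_a=\beta+\kappa\sum_{\text{driving bundles}}\ \sum_{a'}A_{aa'}\,g(x_{a'}/\theta).$$

Its *input* in a cell is the sum of their signals. A bundle may instead be driven by a single gene $j$, through $\lambda_a=\beta+\kappa g(x_j/\theta')$. Its input is then the range of $g(X_j/\theta')$ over the cell.

**Lemma 9 (Response of a bundle)** *Fix $\zeta>0$ and finitely many pairs of positive constants $(\beta,\kappa)$. There are $K,\omega,C_1,C_2>0$ such that, for each driven bundle and each cell, the following holds with probability at least $1-C_1e^{-C_2M}$, whatever the rest of the network. For every interval $I\subseteq[0,2]$, if the input lies in $I$ in each of the $K^2$ preceding cells, then the signal lies within distance $\zeta$ of $G(\beta+\kappa I)$.*

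**Proof** Let the cell be $[t_0,t_1]$, and let $\Lambda$ be the common value of $\Lambda_a$. For $y\in[0,\Lambda]$ define two counts of points of gene $a$:

- $Y_a^-(y)$ counts those born in $(t_0-K,t_0]$ that have mark at most $y$ and are alive at $t_1$.
- $Y_a^+(y)$ counts those alive at some time in the cell, except the ones born in $(t_0-K,t_0]$ with mark above $y$.

If $\lambda_a$ stays in $[y_1,y_2]$ during the $K^2$ preceding cells, then

$$Y_a^-(y_1)\le X_a(t)\le Y_a^+(y_2)\qquad\text{for all }t\in[t_0,t_1]. \tag{7}$$

The counts depend only on the points, so feedback does not affect them. For a fixed sign and a fixed $y$, they are independent over $a$ and Poisson, with mean within $\Lambda(e^{-K}+1/K)$ of $y$. Choose $K$ to make this at most $\zeta/8$. Fix a grid of mesh at most $\zeta/8$ in $[0,\Lambda]$ that includes both ends. By Hoeffding's inequality, with the stated probability every average $M^{-1}\sum_a g(Y_a^\pm(y)/\theta)$ with $y$ in the grid is within $\zeta/4$ of $G(y)$.

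Now suppose the input lies in $I$. In each preceding cell, $\lambda_a$ lies between $\beta+\kappa(A\underline{\mathbf v})_a$ and $\beta+\kappa(A\overline{\mathbf v})_a$, where the vectors are summed over the driving bundles. These $2K^2$ vectors have their averages in $I$. By (6), all but a fraction $2K^2(8\kappa\omega/\zeta)^2$ of the genes keep their propensity within $\zeta/8$ of $\beta+\kappa I$. Choose $\omega$ to make this fraction at most $\zeta/4$. With a single driving gene there are no exceptions.

Round the bounds on the propensity outwards to the grid, and apply (7) and the monotonicity of $g$. The shift in the bounds, the sampling error and the exceptional genes each contribute at most $\zeta/4$. □

A *gate* is a chain of bundles, each driving the next, and its output is the last bundle. The *value* of a single gene is $\mathbf 1\{x\ge1\}$ if $g$ is an activation, and $\mathbf 1\{x=0\}$ if $g$ is a repression.

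**Lemma 10 (Gates)** *There are constants $s_-<s_+$ and $B$, and gates AND, OR and READ with rational constants and a common even length, with the following property. Put $\gamma=(s_+-s_-)/10$. Say that a gate reads 1 in a cell if its output signal lies in $[s_+-\gamma,1]$, and reads 0 if it lies in $[0,s_-+\gamma]$. Let each AND and OR gate be driven by two gates, with cycles allowed, and each READ gate by one gene. If the conclusion of Lemma 9 holds for all bundles in a cell and in the $2B$ cells before it, then in that cell:*

*(i) An AND gate reads 1 if both inputs read 1 in each of the $B$ preceding cells. It reads 0 if in each of those cells at least one input reads 0. The same holds for OR with 0 and 1 exchanged.*

*(ii) A READ gate reads the value of its gene if that value was constant over the $B$ preceding cells.*

**Proof** Choose a rational $k$ with $1/|G'(m_0)|<k<m_0/G(m_0)$, and put $b=m_0-kG(m_0)>0$. Since $kG'(m_0)\ne1$, a small change of $m_0$ makes $b$ rational. Call a bundle driven by one other with constants $(b,k)$ a *relay*.

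The response of a relay, $\Phi(s)=G(b+ks)$, maps $[0,1]$ into itself. It fixes $s_0=G(m_0)\in(0,1)$, and $|\Phi'(s_0)|>1$. Thus $s_0$ is a repelling fixed point of the increasing map $\Phi\circ\Phi$. Let $s_-<s_0<s_+$ be the nearest other fixed points of that map. Its iterates converge to $s_-$ on $[s_-,s_0)$ and to $s_+$ on $(s_0,s_+]$.

Choose a rational $\theta'$ with $g(1/\theta')\ne g(0)$. The first bundle of a gate has constants $(m_0-\eta c,\eta)$, where

$$c=2s_+-5\gamma\ \ \text{(AND)},\qquad c=2s_-+5\gamma\ \ \text{(OR)},\qquad c=\tfrac12\big(g(0)+g(1/\theta')\big)\ \ \text{(READ)}.$$

It is followed by an odd number $\nu$ of relays. Without errors, an input $y$ gives the output

$$H(y)=\Phi^{\nu}\big(G(m_0+\eta(y-c))\big).$$

For $\nu=1$ this function is strictly increasing and equals $s_0$ at $c$. Fix a rational $\eta\in(0,m_0/2)$ so small that its values on $[0,2]$ lie in $(s_-,s_+)$. The same then holds for every odd $\nu$.

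Let $\xi=\min\{3\gamma,\tfrac12|g(1/\theta')-g(0)|\}$. Take $\nu$ so large that $H(y)>s_+-\gamma/2$ for $y\ge c+\xi$, and $H(y)<s_-+\gamma/2$ for $y\le c-\xi$. By uniform continuity, we may replace $m_0-\eta c$ by a nearby rational and allow a small error $\zeta$ at every bundle, while moving the output by less than $\gamma/2$. Apply Lemma 9 with this $\zeta$, and put $B=(\nu+1)K^2$.

Whatever its input, each gate then has its output signal in $[s_--\gamma,s_++\gamma]$ during the $B$ preceding cells. If both inputs of an AND gate read 1, their sum is at least $2s_+-2\gamma=c+3\gamma$. If one reads 0, their sum is at most $s_-+s_++2\gamma=c-3\gamma$. This proves (i) for AND, and OR is symmetric. Statement (ii) follows from the choice of $\xi$. □

We will use the following consequence. Suppose some inputs of an acyclic circuit keep reading a common value, and that they force this value at the Boolean output. By induction on depth, the output reads that value after a delay of $B$ cells per layer.

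### Pulses and latches

Let $N$ be the length of the formula. By padding we may assume that $N$ is large. Put $Q=2^N$ and $M=N^4$. Divide time into *slots* of duration $N^9$, indexed by integers $\tau$, with slot 0 starting at time 0. A gate reads a value in a slot if it does so in every cell of the slot.

A *coin* is an unregulated gene with degradation rate $N^{-6}$ and a rational mean copy number within $N^{-6}$ of $\log2$. Its *truncation* ignores points whose lifetime exceeds $N^9$. During a slot, the truncation depends only on points born in that slot or the previous one.

An *up-pulse of order $r$* is the AND of the READ gates of $rN$ coins, which are used nowhere else.

- It *fires* in a slot if all its truncated coins have value 1 throughout the first $N^3$ cells.
- It is *quiet* in a slot if, for each cell of the slot, one of its truncated coins has value 0 throughout the $N^3$ preceding cells.

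A *down-pulse* is defined in the same way, with OR in place of AND and with 0 and 1 exchanged.

**Lemma 11 (Pulses)** *A pulse of order $r\le130N$ fires in a given slot with probability at least $Q^{-r}/2$, and fails to be quiet with probability at most $Q^{1-r}$. Its firings in pairwise non-adjacent slots are independent.*

**Proof** A truncated coin is Poisson with mean $\log2+O(N^{-6})$. It has $O(N^{-3})$ expected births and deaths in $N^3$ cells. It therefore keeps a specified value through those cells with probability $\frac12+O(N^{-3})$. Since $rN=O(N^2)$, we have $(\frac12+O(N^{-3}))^{rN}=(1+o(1))Q^{-r}$. This gives the first bound. The second follows from a union bound over the $KN^9$ cells of the slot. Non-adjacent slots involve disjoint sets of points. □

A *latch* with input $z$ has its own up-pulse, called set, and its own down-pulse, called keep. It consists of the gates

$$u=\mathrm{AND}(z,\mathrm{set}),\qquad v=\mathrm{AND}(y,\mathrm{keep}),\qquad y=\mathrm{OR}(u,v),$$

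and its output is $y$. In a *free* latch we take $u=\mathrm{set}$ and regard $z$ as always reading 1.

The network below has $O(N^3)$ gates and coins. Let $\mathcal G$ be the event that, from slot $-2^{132N^2}$ to slot 0, the conclusion of Lemma 9 holds for all bundles and cells, and every coin agrees with its truncation. A union bound gives

$$P(\mathcal G^c)\le N^{O(1)}\,2^{132N^2}\big(e^{-C_2N^4}+e^{-N^3}\big)=o(1). \tag{8}$$

All statements below about what a gate reads are made on $\mathcal G$, for slots between $-2^{131N^2}$ and 0.

**Lemma 12 (Latches)** *Consider a latch whose pulses have order at most $130N$, and slots $\tau<\tau'$.*

*(i) Suppose that set fires and $z$ reads 1 in slot $\tau$, and that keep is quiet in slots $\tau,\dots,\tau'$. Then $y$ reads 1 in slots $\tau+1,\dots,\tau'$.*

*(ii) Suppose that keep fires in slot $\tau$, and that in each of the slots $\tau-1,\dots,\tau'$ either set is quiet or $z$ reads 0. Then $y$ reads 0 in slots $\tau+1,\dots,\tau'$.*

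**Proof** The delay of a pulse is $O(N^2)$ cells. An up-pulse that fires therefore reads 1 in $4B$ consecutive cells of the slot, and a quiet one reads 0 in the whole slot. Down-pulses behave dually.

In (i), $u$ reads 1 in the last $3B$ of those cells, $y$ in the last $2B$, and $v$ in the last $B$. Once $y$ and $v$ have both read 1 for $B$ consecutive cells, Lemma 10 keeps them at 1, cell by cell, for as long as keep reads 1.

In (ii), $u$ reads 0 in slots $\tau,\dots,\tau'$. The firing makes $v$, and then $y$, read 0 over a common stretch of $B$ cells. The same induction keeps both at 0. □

### Evaluation of the formula

Let the formula quantify $q\le N$ variables, numbered from the outermost, and let its matrix $\varphi$ be in conjunctive normal form. For an assignment $\sigma$ to an initial segment of the variables, let $\mathrm{val}(\sigma)$ be the truth value of the remaining formula. Put

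$$r_i=1+130(q+1-i),\qquad T_i=Q^{r_i}.$$

Level $i$ of the network has two *rails* $a_{i,0}$ and $a_{i,1}$, which stand for the literals "variable $i$ is 0" and "variable $i$ is 1". It also has an output $z_i$. The circuit $z_{q+1}$ is $\varphi$ with each literal replaced by its rail, so it uses only AND and OR gates.

If variable $i$ is existential, put $r=r_{i+1}$ and build level $i$ as follows:

| Component | Construction | Order of set | Order of keep |
|---|---|---|---|
| two rails | free latches | $r+22$ | $r+2$ |
| 101 samplers | latches with input $z_{i+1}$ | $r+100$ | $r+127$ |
| output $z_i$ | AND/OR circuit for the majority of the samplers | – | – |

If variable $i$ is universal, use the dual construction, which exchanges AND with OR and up-pulses with down-pulses.

An existential rail is rarely on, and both rails are on together far more rarely still. The samplers are tuned to detect the first frequency and to miss the second. This is how the network tries both values of a variable without using negation.

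**Lemma 13 (Quantifiers)** *For $1\le i\le q+1$ and $\sigma\in\{0,1\}^{i-1}$ there are events $\mathcal C_i(\sigma,\tau)$ of probability at least $1-Q^{-40}$. They are time translates of one another, and are determined by the truncated coins of levels $i,\dots,q$ in the slots $[\tau-T_i,\tau]$. If $T_i-T_1\le\tau\le0$, then on $\mathcal G\cap\mathcal C_i(\sigma,\tau)$:*

*(i) if $\mathrm{val}(\sigma)=1$ and the rails $a_{l,\sigma_l}$, $l<i$, read 1 in those slots, then $z_i$ reads 1 in slot $\tau$;*

*(ii) if $\mathrm{val}(\sigma)=0$ and the rails $a_{l,1-\sigma_l}$, $l<i$, read 0 in those slots, then $z_i$ reads 0 in slot $\tau$.*

**Proof** We use downward induction on $i$. For $i=q+1$ take the sure event. The specified rails force the value of $\varphi$, and the delay is less than one slot.

Suppose variable $i$ is existential, and write $r=r_{i+1}$ and $T=T_{i+1}=Q^r$. All probabilities below concern truncated coins only, and are estimated with Lemma 11.

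*The rails.* Call a rail *on at $\tau$* if its set fires in a slot of $[\tau-2T,\tau-T-1]$ and its keep is quiet throughout $[\tau-2T,\tau]$. Using every second slot for the firing, this has probability at least

$$\big(1-e^{-Q^{-22}/4}\big)(1-3/Q)\ge Q^{-23}.$$

Call it *off at $\tau$* if its keep fires in a slot of $[\tau-Q^3T,\tau-T-1]$ and its set is quiet throughout $[\tau-Q^3T-1,\tau]$. This fails with probability at most

$$e^{-Q/5}+2Q^{-18}\le Q^{-17}.$$

By Lemma 12, a rail that is on at $\tau$ reads 1 throughout $[\tau-T,\tau]$, and one that is off reads 0 there.

*Time averages.* Consider any fixed Boolean combination of these events and the events $\mathcal C_{i+1}(\cdot,\tau)$. Its translates by $3Q^3T$ slots or more are independent of it. Its frequency over a given set of at least $Q^{125}T/2$ slots therefore has variance at most $14Q^{-122}$. By Chebyshev's inequality,

$$P\big(|\text{frequency}-\text{probability}|>Q^{-34}\big)\le Q^{-41}. \tag{9}$$

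*The case $\mathrm{val}(\sigma)=1$.* Choose a bit $c$ with $\mathrm{val}(\sigma c)=1$. Call a slot $\tau'$ *favourable* if $a_{i,c}$ is on at $\tau'$ and $\mathcal C_{i+1}(\sigma c,\tau')$ holds. These two events use different coins, so a slot is favourable with probability at least $Q^{-23}/2$. By (9), except with probability $Q^{-41}$, at least $Q^{101}T$ of the slots $\tau-2,\tau-4,\dots,\tau-Q^{125}T$ are favourable.

Condition on the coins of the rails and of the inner levels, and suppose that this is so. Say that a sampler *succeeds* if its set fires in one of these favourable slots and its keep is quiet throughout $[\tau-Q^{125}T,\tau]$. The samplers succeed independently, and each fails with probability at most $e^{-Q/2}+2/Q\le3/Q$. Under the hypothesis of (i), $z_{i+1}$ reads 1 in these favourable slots, by induction. By Lemma 12, a successful sampler then reads 1 in slots $\tau-1$ and $\tau$.

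*The case $\mathrm{val}(\sigma)=0$.* Both extensions of $\sigma$ are now false. Call a slot $\tau'$ *safe* if at least one rail is off at $\tau'$ and both $\mathcal C_{i+1}(\sigma0,\tau')$ and $\mathcal C_{i+1}(\sigma1,\tau')$ hold. The two rails are independent, so a slot is unsafe with probability at most $Q^{-34}+2Q^{-40}$. By (9), except with probability $Q^{-41}$, at most $Q^{95}T$ slots of $[\tau-Q^{128}T-1,\tau]$ are unsafe.

Condition as before. Now a sampler *succeeds* if its set is quiet in all these unsafe slots and its keep fires in one of the slots $\tau-2,\tau-4,\dots,\tau-Q^{128}T$. The samplers again succeed independently, and each fails with probability at most $Q^{-4}+e^{-Q/4}\le3/Q$. Under the hypothesis of (ii), $z_{i+1}$ reads 0 in every safe slot of this range: if $a_{i,1-c}$ is the rail that is off, apply the induction hypothesis to $\sigma c$. By Lemma 12, a successful sampler then reads 0 in slots $\tau-1$ and $\tau$.

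*The event $\mathcal C_i$.* In both cases, let $\mathcal C_i(\sigma,\tau)$ be the event that at least 51 samplers succeed. It fails with probability at most

$$Q^{-41}+2^{101}(3/Q)^{51}\le Q^{-40}.$$

It involves only slots within $Q^{130}T=T_i$ of $\tau$, and on it the majority circuit reads the required value in slot $\tau$.

Lemmas 10 and 11 are symmetric under duality, so the dual of Lemma 12 also holds. Exchanging 0 with 1 and interchanging the two rails at each level turns (i) into (ii). The same argument therefore proves the step for a universal variable. □

**Theorem 14 (Hardness)** *Let $g$ satisfy (a), (b) or (c). From a quantified Boolean formula of length $N$ one can construct, in polynomial time, a $g$-network with the following properties.*

*(i) The fold change $F$, the ratios $\Lambda_i/d_i$ and the number of regulators of each gene are bounded by constants depending only on $g$, and $R=O(N^{13})$.*

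*(ii) The dynamics preserves the componentwise order. If $g$ is a repression, the order is reversed on a subset of the genes.*

*(iii) A polynomial-time test, applied to one sample from $\pi$, returns the truth value of the formula with probability at least $0.99$.*

*(iv) The truth value can also be computed in polynomial time from estimates of the stationary mean copy numbers, accurate to within an additive constant depending only on $g$.*

*In particular, if a randomized polynomial-time algorithm samples these networks within total variation distance $1/4$ of $\pi$, then PSPACE = BPP.*

**Proof** The network has $O(N)$ pulses, each of order at most $130N$. It therefore has $O(N^3)$ gates and coins, and $O(N^7)$ genes. Each regulated gene has at most $2\Delta$ regulators and takes its parameters from a fixed finite set. The coins are unregulated, and $d=N^{-6}$. This proves (i).

Statement (ii) is immediate for an activation. For a repression, reverse the order on the first, third, fifth and subsequent odd bundles of each gate. Gates have even length, so every regulation joins a reversed gene to an unreversed one, and rule (3) preserves the resulting order.

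By (8) and Lemma 13 with $i=1$, the gate $z_1$ reads the truth value in slot 0 with probability $1-o(1)$. Let $S$ be the average of $g(X_a(0)/\theta)$ over its output bundle. With that probability, $S\ge s_+-\gamma$ if the formula is true, and $S\le s_-+\gamma$ if it is false. A bounded monotone sequence is uniformly approximated by an eventually constant rational one, so a fixed finite table computes $S$ to within $\gamma$. Since $\mathbf X(0)\sim\pi$, this proves (iii).

For (iv), attach one more relay to $z_1$. Births and deaths balance at stationarity, so the average of its mean copy numbers is $b+k\,E[S]$. The values of this quantity for true and for false formulas are separated by at least $7k\gamma$. An accuracy of $3k\gamma$ therefore suffices. □

## Applications of the theorems

### Dichotomy: Monod activation

**Corollary 15 (Dichotomy)** *Let $g$ be an activation. If it is non-cooperative, the DCFTP-SSA samples every $g$-network exactly, with $O(RF\log^2(2RF))$ expected events. If it is cooperative, approximate stationary sampling of $g$-networks is PSPACE-hard in the sense of Theorem 14. For Monod activation these cases are $\alpha\le1$ and $\alpha>1$.*

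**Proof** Combine Lemma 5 with Theorems 7 and 14. □

In the first case, (5) also gives a stopping time for the ordinary SSA. A run from the empty state has total variation error at most $\delta$ once

$$T\ge\frac{4F}{d}\log^2\frac{4RF}{\delta}.$$

The thresholds $\theta_{ir}$ do not appear, so the propensities may be arbitrarily steep near zero.

The factor $F$ is necessary, up to logarithms. For $F\ge2$, take one self-activating Monod gene with $\alpha=\theta=d=1$, $k=4\log F$ and $b=k/(F-1)$. Since $\lambda(x)\ge k/2$ for $x\ge1$, detailed balance gives

$$\frac1{\pi(0)}\ge1+\frac{2b}{k}\big(e^{k/2}-1\big)=2F+3.$$

A run from the empty state is nevertheless still empty at time $(F-1)/(8\log F)$ with probability at least $e^{-1/2}$.

### Cascades: Regulation outside feedback loops

Cooperativity and repression do not prevent fast sampling when they lie outside all feedback loops.

**Corollary 16 (Cascades)** *Let each term of (1) have its own rate law, and suppose that every regulation lying on a directed cycle is a non-cooperative activation. Let $h$ be the largest number of strongly connected components met by a directed path. Then the SSA from the empty state has total variation error at most $4hRF\exp(-\frac12\sqrt{dT/F})$ at time $hT$.*

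**Proof** Arrange the components in $h$ layers, so that every regulation between distinct components goes to a later layer. Condition on the points of the layers before layer $l$. Along the stationary path of those layers, the propensities of layer $l$ depend on time, but are non-decreasing in its own genes and have slack $1/F$. The proofs of Lemma 6 and of (5) apply unchanged.

Start upper and lower paths for layer $l$ at time $-(h-l+1)T$. They meet within time $T$, except with the probability in (5), and then stay together. If all $h$ pairs meet, induction on $l$ shows that each pair encloses the run started empty at time $-hT$. That run then equals $\mathbf X$ at time 0. □

### Hardness caused by noise: Hill repression

Hill repression has $g(\infty)=0$, so it satisfies assumption (c) for every $\alpha>0$. For $\alpha\le1$ the rate equations give no sign of this hardness, as a standard sublinearity argument shows.

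**Corollary 17 (Non-cooperative repression)** *For Hill repression with $0<\alpha\le1$, approximate stationary sampling is PSPACE-hard. Yet the rate equations $\dot x_i=\lambda_i(\mathbf x)-d_ix_i$ of every such network have a globally attracting steady state.*

**Proof** Only the second statement remains. Brouwer's theorem gives a steady state $\mathbf m$ in the box $\prod_i[b_i/d_i,\Lambda_i/d_i]$, which contains every limit set.

Let $\mathcal B(a)$ be the set of states within a factor $1+a$ of $\mathbf m$ in every coordinate. Because $\alpha\le1$, each regulated term changes by at most that factor on $\mathcal B(a)$. The basal term is at least a fraction $1/F$ of $\lambda_i(\mathbf m)$. Hence the map $\mathbf x\mapsto(\lambda_i(\mathbf x)/d_i)_i$ sends $\mathcal B(a)$ into $\mathcal B((1-1/F)a)$, where the lower bound uses the convexity of $1/x$. A limit set contained in the first box is therefore contained in the second. Iterating shows that it is $\{\mathbf m\}$. □

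Molecular noise is known to make a toggle switch bistable without cooperative binding [26]. Corollary 17 shows that, across a network, single-molecule effects can take a steady state from globally attracting to PSPACE-hard.

### Broken detailed balance: Non-reciprocal ferromagnets

Let spin $x_i\in\{0,1\}$ be resampled at rate $d_i$, taking the value 1 with probability $f(h_i+\sum_{j\ne i}J_{ij}x_j)$, where $f(y)=1/(1+e^{-y})$ and $J_{ij}\ge0$. When $J$ is symmetric, the stationary law is a ferromagnetic Ising measure, which can be sampled approximately with an NP oracle [19].

**Corollary 18 (Ferromagnets)** *Without symmetry of $J$, sampling within total variation distance $1/4$ of the stationary law is PSPACE-hard. This holds with bounded couplings, fields and in-degrees, and with update rates whose ratios are polynomially bounded.*

**Proof** Repeat the construction, with spins in place of $g(x/\theta)$, local fields in place of propensities, and $f$ in place of $G$. The constant $\beta$ may now be negative. The relay $\Phi(s)=f(8s-4)$ fixes $1/2$ with slope 2, and $m_0=0$.

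For Lemma 9, give each update a uniform mark in $[0,1]$. Call a spin regular if it is updated in $(t_0-K,t_0]$ and not in $(t_0,t_1]$. For a regular spin, let both $Y^\pm(y)$ indicate that its last mark is at most $f(y)$. For other spins put $Y^-=0$ and $Y^+=1$. Then (7) holds, and the means are within $e^{-K}+1/K$ of $f(y)$.

A coin is a spin with no inputs, zero field and update rate $N^{-6}$. Its truncation is set to 0 whenever its last update is more than $N^9$ old. With these definitions, Lemmas 9–13, estimate (8) and the proof of Theorem 14(iii) are unchanged. □

## Discussion

Hemberg and Barahona linked long coalescence times to a complicated stationary distribution [5]. Corollary 15 shows that, in the worst case, this difficulty belongs to the distribution and not to their algorithm. Unless PSPACE = BPP, their algorithm is polynomial for every activating law for which any sampler is. By Theorem 14(iv), the obstruction also applies to methods that only compute mean expression levels with a guaranteed error.

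The hard networks combine many switches whose switching times are exponentially separated, although all their rate constants are polynomially related. They rely on constitutive genes that degrade slowly and have many targets. We do not know whether this can be avoided. The result concerns the worst case, and does not exclude efficient methods for small circuits or for particular wirings such as the repressilator.

The classification has other limits. It concerns bounded, additive propensities, so unbounded translation steps and bimolecular reactions lie outside it. For promoters with several inputs, slack is a sufficient condition for fast coalescence, but we have not shown it to be necessary. Repressions that satisfy neither (b) nor (c) remain unclassified, and we do not know whether $1+e^2$ is the true critical ratio for them. It is also open whether the squared logarithm in Theorem 7 can be replaced by a single one.

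## Conclusion

For additive birth-death networks with basal production and a bounded activating rate law $g$, the worst-case complexity of stationary sampling is decided by whether $g(x)/x$ is non-increasing. If it is, the DCFTP-SSA gives exact samples at a cost near-linear in $RF$. If it is not, even approximate sampling is PSPACE-hard, although the dynamics preserves order.
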